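# Fair Orientations: How Much Envy Does Proportionality Force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible items among agents with additive valuations, where each item must go to an agent to whom it is relevant. For goods, this model always admits an orientation that is envy-free up to one item (EF1). It also always admits one that is proportional up to one item (PROP1), where shares are defined by splitting each item equally among its relevant agents. Without relevance constraints, the first property implies the second. We show that with them the two are incompatible, and we determine the size of the conflict. If every item is relevant to at most $r$ agents, the least $k$ for which a PROP1 and EF$k$ orientation of goods always exists is $\Theta(\sqrt r)$. The lower bound holds for unit values, even if PROP1 is relaxed to any fixed number of items. The upper bound extends to mixtures of goods and chores when agents compare bundles on their common items. It is an existence result; in polynomial time we obtain $k=O(r)$. If Pareto optimality is also required, no finite $k$ suffices, even for three agents.

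## 1 Introduction

Envy-freeness and proportionality are the two standard ways to judge a division of resources. The first compares an agent's bundle with the bundles of others, and the second compares it with a fixed share. For additive valuations in the classical setting, there is no need to choose between them. Every EF1 allocation is PROP1, and for goods both can be attained together with Pareto optimality [7, 10].

In many applications an item can only go to certain agents. For example, a job may need a qualified worker, and a donation may need a nearby recipient. An allocation that respects such relevance constraints is called an *orientation* [8]. Deligkas et al. [11] proved that EF1 orientations of goods always exist. Sun, Wang, and Li [20] proposed a proportional share for this model: an item relevant to $n_e$ agents contributes a $1/n_e$ fraction of its value to the share of each of them. They proved that PROP1 orientations always exist.

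We ask whether one orientation can meet both guarantees. Divisible goods suggest that it can, since splitting each good equally among its relevant agents is both envy-free and proportional. The answer is also positive for indivisible goods in two extreme cases: when each good is relevant to two agents, and when each good is relevant to everyone. We show that it is negative in general, and we determine how much envy must be tolerated.

### 1.1 Our Contribution

All valuations are additive. The *rank* $r$ of an instance is the largest number of agents to whom a single item is relevant. We write EF$k$ and PROP$\ell$ for the relaxations up to $k$ and $\ell$ items.

**Non-existence.** The following hold for goods, even when every agent values each of her relevant items at 1.

- There is an instance of rank 10 in which no orientation is both EF1 and PROP1 (Theorem 3.1).
- For all $k,\ell\ge1$, there is an instance of rank $O(k^2)$ in which no orientation is both EF$k$ and PROP$\ell$ (Theorem 3.2). The rank does not depend on $\ell$.

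**Existence.** We match the lower bound. Our guarantee uses the *strong* envy notion of Biburger, Megow, and Shahkarami [5], in which two agents compare their bundles only on the items relevant to both. For goods it implies the usual notion.

- Every instance, including one with both goods and chores, has an orientation that is PROP1 and strongly EF$k$ with $k=O(\sqrt r)$ (Theorem 4.1).
- If all items are goods, or all are chores, there is a lottery over such orientations that gives each item to each of its relevant agents with equal probability (Theorem 4.1).
- A PROP1 and strongly EF$k$ orientation with $k=O(r)$ can be computed in polynomial time (Proposition 4.5).

For goods, there is thus a threshold at order $\sqrt r$. Above it, bounded envy is compatible with PROP1. Below it, bounded envy can force an agent arbitrarily many items under her share. In terms of the number $n$ of agents, the optimal $k$ compatible with PROP1 is $\Theta(\sqrt n)$. Theorems 3.2 and 4.1 also show that $\Theta(\sqrt r)$ is the optimal relaxation of strong envy-freeness on its own, for goods and for chores. Previously, strong EF1 was known to fail [5].

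**Efficiency.** PROP1 is compatible with fractional Pareto optimality [20]. No bound on envy can be added to that result.

- For all $k,\ell\ge1$, there is a goods-instance with three agents in which no Pareto optimal orientation is both EF$k$ and PROP$\ell$ (Theorem 5.1).

The main difficulty in the upper bound is the mismatch between the two tolerances. An envy constraint may be off by order $\sqrt r$ items, but an agent's own value may be off by only one. Treating her own value as one more row of a discrepancy problem does not give this precision. We prove a rounding theorem that meets both tolerances (Theorem 4.3). It assigns a separate spectral potential, adapted from Guo, Fang, and Lu [12], to each agent, and combines these potentials through an extreme-point argument.

### 1.2 Other Related Work

Fair orientations were introduced for EFX by Christodoulou et al. [8]. Maximin shares in multigraphs are studied in [9], and notions between PROP1 and PROPX in [15]. Biburger et al. [5] independently proposed the share of [20] and studied it mainly online. They also showed that strong EF1 orientations need not exist. That result does not settle our question, because ordinary EF1 orientations of goods always exist. In the unconstrained setting, Bu and Tao [6] study the ex-post fairness of lotteries with equal marginals. We are not aware of earlier work on combining envy-freeness with the share of [20].

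Our proofs use several ideas from discrepancy theory. Manurangsi and Suksompong [17] converted discrepancy bounds into envy bounds for groups of agents, and Lemma 4.4 uses their separation of large and small items. Our asymptotic lower bound replicates the columns of a sign matrix, as Manurangsi and Meka [16] do for multicolor discrepancy. The counting of constraints follows Beck and Fiala [3] and Lenstra, Shmoys, and Tardos [14]; see [4] for recent work under matroid constraints. Guo, Fang, and Lu [12] gave an algorithm attaining the conjectured square-root bound in the Beck–Fiala problem, building on the energy corrections of Bansal and Jiang [2]. Bansal [1] gives an exposition of their potential.

## 2 Preliminaries

### 2.1 The Orientation Model

There is a set $N$ of $n$ agents and a set $E$ of $m$ indivisible items. Agent $i$ has a non-empty set $E_i\subseteq E$ of relevant items and an additive valuation $v_i$, with $v_i(e)=0$ for $e\notin E_i$. Let $N_e=\{i: e\in E_i\}$ and $n_e=|N_e|\ge1$. The rank is $r=\max_e n_e$.

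All values are non-negative in a *goods-instance* and non-positive in a *chores-instance*. They are arbitrary in a *mixed-instance*. A goods-instance (resp., chores-instance) is *unit-valued* if $v_i(e)=1$ (resp., $-1$) whenever $e\in E_i$.

An *orientation* is a partition $\pi=(\pi_i)_{i\in N}$ of $E$ with $\pi_i\subseteq E_i$. A *fractional orientation* $x$ consists of vectors $x_i\in[0,1]^{E_i}$ with $\sum_{i\in N_e}x_{ie}=1$ for all $e$. We write $v_i(x_i)=\sum_e v_i(e)x_{ie}$, and $\mathbf 1_S$ for the indicator vector of $S$. The *equal split* $x^*$ is given by $x^*_{ie}=1/n_e$.

### 2.2 Solution Concepts

Following [20], the proportional share of agent $i$ is
$$\mathsf{PROP}_i=v_i(x_i^*)=\sum_{e\in E_i}\frac{v_i(e)}{n_e}.$$

**Definition 2.1 (PROP$\ell$).** An orientation $\pi$ is PROP$\ell$ if for every agent $i$ there is a set $S\subseteq E_i$ with $|S|\le\ell$ and $v_i(\pi_i\triangle S)\ge\mathsf{PROP}_i$.

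**Definition 2.2 (EF$k$).** An orientation $\pi$ is EF$k$ if for all agents $i\ne j$ there is a set $R$ of at most $k$ items with $v_i(\pi_i\setminus R)\ge v_i(\pi_j\setminus R)$.

**Definition 2.3 (Strong EF$k$).** An orientation $\pi$ is strongly EF$k$ if for all agents $i\ne j$ there is a set $R$ of at most $k$ items with
$$v_i\big((\pi_i\cap E_j)\setminus R\big)\ge v_i\big((\pi_j\cap E_i)\setminus R\big).$$

For goods, strong EF$k$ implies EF$k$. For chores, it avoids a difficulty noted in [20]: under the ordinary notion, an agent regards every chore irrelevant to her as free.

An orientation is *Pareto optimal* (PO) if no orientation makes some agent better off and no agent worse off.

## 3 Incompatibility of Envy-freeness and Proportionality

### 3.1 EF1 and PROP1 Fairness

For goods-instances of rank two, there is no conflict. Give every item with $n_e=1$ to its only relevant agent, and run the greedy algorithm of [9, 20] on the remaining multigraph. In this algorithm, the current agent takes her best remaining edge. The turn then passes to the other endpoint, or to an arbitrary agent if that endpoint has no edge left.

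Between two consecutive losses, an agent picks an edge worth at least as much as the later loss. She therefore values her bundle at least as much as all her lost edges but the first. This implies both EF1 and PROP1.

The two notions are incompatible at a moderately larger rank.

**Theorem 3.1.** *There is a unit-valued goods-instance of rank 10 in which no orientation is both EF1 and PROP1.*

*Proof.* The space $\mathbb F_2^4$ has 15 subspaces of dimension three, which we call hyperplanes. Each contains 7 non-zero vectors, and each non-zero vector lies in 7 of them. Fix a hyperplane $H_0$ and a two-dimensional subspace $L\subset H_0$. Create three *global* agents $1,2,3$ and five disjoint blocks, each built as follows:

- Create one item for each non-zero vector, and a second item for each non-zero vector of $H_0$. This gives 22 items. Call the three second items whose vectors lie in $L$ *special*.
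- For each hyperplane $H$, create a *local* agent. Her relevant items are the items of this block whose vectors lie in $H$.
- Make every item relevant to agents 1 and 2, and every non-special item relevant to agent 3.

Then $n_e=9$ for special items and $n_e=10$ for all others. Suppose that $\pi$ is EF1 and PROP1.

For every hyperplane $H$, we have $\dim(H\cap H_0)\ge2$ and $\dim(H\cap L)\ge1$. So each local agent has at least 10 relevant items, at least one of which is special. Her share is at least $\frac9{10}+\frac19>1$, and PROP1 gives her at least one item.

We claim that the global agents together receive at most 6 items from each block. This is clear if each of them receives at most two. Otherwise, one of them receives three items of the block. The corresponding vectors lie in a common hyperplane, and EF1 gives its local agent at least two items. The local agents of the block then hold at least 16 of its 22 items, which proves the claim.

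The global agents thus hold at most 30 items in total. Agents 1 and 2 have share $5(\frac{19}{10}+\frac39)>11$, and agent 3 has share $5\cdot\frac{19}{10}>9$. By PROP1, they hold at least $11+11+9=31$ items, a contradiction. ∎

### 3.2 Relaxations up to Several Items

**Theorem 3.2.** *Let $k,\ell\ge1$ be integers.*

1. *There is a unit-valued goods-instance of rank at most $(2000k)^2$ in which no orientation is both EF$k$ and PROP$\ell$. If $\ell\le2k$, it has at most $(2500k)^2$ agents.*
2. *There are a unit-valued goods-instance and a unit-valued chores-instance, each of rank at most $(2000k)^2$ and with at most $(2500k)^2$ agents, that have no strongly EF$k$ orientation.*

The idea is to make identical items scarce, so that global agents must hold different bundles. Each local agent compares herself with the global bundle that looks best to her. On average, the local agents then need more than their shares, and the global agents bear the loss.

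To detect the differences between bundles, we use a standard embedding of the type introduced by Kashin [13].

**Lemma 3.3.** *Let $q\ge1$ be an integer and $K=100q$. There are $\xi_1,\dots,\xi_K\in\{-1,1\}^q$ such that $\sum_{a=1}^K|\langle\xi_a,z\rangle|\ge\frac K2\|z\|_2$ for all $z\in\mathbb R^q$.*

*Proof.* Draw the $\xi_a$ independently and uniformly. Khintchine's inequality with the optimal constant [21] gives $\mathbb E|\langle\xi_1,z\rangle|\ge1/\sqrt2$ for every unit vector $z$.

Let $\varepsilon_1,\dots,\varepsilon_K$ be independent uniform signs. Symmetrization, followed by the contraction inequality for the 1-Lipschitz function $|\cdot|$ [19, Lemmas 26.2 and 26.9], gives
$$
\begin{aligned}
\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle\xi_1,z\rangle|-\frac1K\sum_a|\langle\xi_a,z\rangle|\Big)
&\le\frac2K\,\mathbb E\sup_{\|z\|_2=1}\sum_a\varepsilon_a|\langle\xi_a,z\rangle|\\
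&\le\frac2K\,\mathbb E\Big\|\sum_a\varepsilon_a\xi_a\Big\|_2\le2\sqrt{q/K}=\frac15 .
\end{aligned}
$$
Since $1/\sqrt2-1/5>1/2$, some outcome has the required property. ∎

*Proof of Theorem 3.2.* Let $q=(128k)^2$ and $K=100q$, and take the vectors of Lemma 3.3. Create $K$ global agents, to whom all items are relevant. Create $g$ disjoint blocks, each built as follows:

- There are $q$ types of items, with $K/2$ items of each type.
- For each $a\in\{1,\dots,K\}$, there are two local agents. The relevant items of the first are this block's items of the types on which $\xi_a$ equals $1$. Those of the second are the remaining items of the block. An agent with no relevant item is omitted.

Every item is relevant to exactly $2K\le(2000k)^2$ agents. For goods, each global agent has share $gq/4$. If $g=1$, there are at most $3K\le(2500k)^2$ agents.

Fix an orientation and a block. Below, $i$ ranges over the local agents of this block and $j$ over the global agents. Let $S_i$ be the set of types relevant to $i$. Let $c_j\in\mathbb Z^q$ count the items of each type that $j$ receives from the block. Write $c_j(S)$ for the sum of its coordinates in $S$. Put
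$$\bar c=\frac1K\sum_jc_j,\qquad \beta=\|\bar c\|_1,\qquad z_j=c_j-\bar c .$$

Every coordinate of $\bar c$ lies in $[0,\frac12]$, and $c_j$ is integral. Hence $\|z_j\|_2\ge\|\bar c\|_2\ge\beta/\sqrt q$ for every $j$.

For fixed $i$, the numbers $z_j(S_i)$ sum to zero, so their maximum is at least $\frac1{2K}\sum_j|z_j(S_i)|$. The two local agents $i,i'$ created for $a$ satisfy $|z_j(S_i)|+|z_j(S_{i'})|\ge|\langle\xi_a,z_j\rangle|$. By Lemma 3.3,
$$
\sum_i\max_jz_j(S_i)\ge\frac1{2K}\sum_j\frac K2\|z_j\|_2\ge\frac{K\beta}{4\sqrt q}=\frac{K\beta}{512k}.\tag{1}
$$
Each type is relevant to $K$ local agents, and the block has $qK/2$ items. Therefore
$$
\sum_i\bar c(S_i)=K\beta,\qquad K\beta+\sum_i|\pi_i|=\frac{qK}2.\tag{2}
$$

For part 1, take $g=\lceil\ell/(2k)\rceil$ and suppose that the orientation is EF$k$. Then $|\pi_i|\ge\max_jc_j(S_i)-k$ for each of the at most $2K$ local agents of the block. Summing and using (1) and (2), we obtain
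$$\beta\Big(1+\frac1{1024k}\Big)\le\frac q4+k.$$
Since $q/4=4096k^2$, this forces $\beta<q/4-2k$. The same holds in every block, so some global agent receives fewer than $gq/4-2kg\le gq/4-\ell$ items. She violates PROP$\ell$.

For part 2, take $g=1$, with either unit goods or unit chores. In both cases, strong EF$k$ for the pairs $(i,j)$ and $(j,i)$ gives $\big||\pi_i|-c_j(S_i)\big|\le k$. It follows that
$$\max_jz_j(S_i)\le2k\qquad\text{and}\qquad|\pi_i|\le\bar c(S_i)+k.$$
The first inequality and (1) give $\beta\le2048k^2$. The second and (2) give $\beta\ge4096k^2-k$, a contradiction. ∎

## 4 Proportional Orientations with Bounded Envy

In this section, we show that Theorem 3.2 is tight up to a constant factor.

**Theorem 4.1.** *Every mixed-instance of rank $r$ has an orientation that is PROP1 and strongly EF$k$ with $k=O(\sqrt r)$. For goods-instances and for chores-instances, there is a lottery over such orientations in which every item $e$ goes to each agent of $N_e$ with probability $1/n_e$.*

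### 4.1 Rounding a Fractional Orientation

For $t\ge1$, call a matrix *$t$-sparse* if its entries lie in $[-1,1]$ and each column has $\ell_1$-norm at most $t$. For $y\in[0,1]^J$, let $F(y)=\{e\in J:0<y_e<1\}$.

The next lemma concerns a single agent. It provides a region of low discrepancy in which she can always move along most directions. Its proof, which adapts the potential of [12], is in Appendix A.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $A$ be a $t$-sparse matrix with a finite non-empty column set $J$, and let $y^0\in[0,1]^J$. Then there is a compact set $\Omega\subseteq[0,1]^J$ containing $y^0$ such that, for every $y\in\Omega$:*

1. *$\|A(y-y^0)\|_\infty\le C_0\sqrt t$;*
2. *there is a subspace $H\subseteq\mathbb R^{F(y)}$ of codimension at most $|F(y)|/5$ such that, for every $h\in H$, we have $y+\tau h\in\Omega$ whenever $|\tau|$ is sufficiently small.*

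We now combine these regions with the agents' own valuations.

**Theorem 4.3.** *Let $x^0$ be a fractional orientation of a mixed-instance. For each agent $i$, let $A^i$ be a $t$-sparse matrix with column set $E_i$. Then there is an orientation $\pi$ such that, for every $i$:*

- *(a) $\|A^i(\mathbf 1_{\pi_i}-x_i^0)\|_\infty\le(C_0+2)\sqrt t$;*
- *(b) $v_i(\pi_i\triangle S)\ge v_i(x^0_i)$ for some $S\subseteq E_i$ with $|S|\le1$.*

*For goods-instances and for chores-instances, $x^0$ is a convex combination of such orientations.*

*Proof.* Let $\Omega_i$ be the set that Lemma 4.2 gives for $A^i$ and $x^0_i$. Call $y\in[0,1]^{E_i}$ *satisfactory* for $i$ if $v_i(y)\ge v_i(x_i^0)$. Let $P_i$ be the union of the satisfactory points and all edges of the cube $[0,1]^{E_i}$ that contain a satisfactory point. Define
$$X=\{x\text{ a fractional orientation}:\ x_i\in\Omega_i\cap P_i\text{ for all }i\}.$$
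This set is compact and contains $x^0$. Hence $x^0$ is a convex combination of finitely many extreme points of $\operatorname{conv}X$, and these belong to $X$. Fix such an extreme point $x$.

*The structure of $x$.* Let $\Gamma$ be the bipartite graph that joins agent $i$ to item $e$ when $0<x_{ie}<1$. Let $D_i$ be the degree of agent $i$, and let $D=\sum_iD_i$. We claim that every vertex of $\Gamma$ has degree 0 or 2.

Consider a perturbation $h$ with one variable for each of the $D$ edges of $\Gamma$. Impose the following homogeneous linear equations:

- $\sum_ih_{ie}=0$ for every non-isolated item $e$;
- $h_i\in H_i$ for every agent $i$, where $H_i$ is the subspace of Lemma 4.2 at $x_i$;
- $v_i(h_i)=0$ for every agent with $D_i\ge2$.

No item has degree one. So the items contribute at most $D/2$ equations, with equality only if every item has degree 0 or 2. Agent $i$ contributes no equation if $D_i\le1$, and at most $1+\lfloor D_i/5\rfloor$ otherwise. This is at most $D_i/2$, with equality only if $D_i\in\{0,2\}$.

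If the claim fails, there are fewer than $D$ equations, and so there is a non-zero solution $h$. For small $|\tau|$, the point $x+\tau h$ is a fractional orientation with $x_i+\tau h_i\in\Omega_i$ for all $i$. It also satisfies $x_i+\tau h_i\in P_i$:

- If $D_i\ge2$, then $x_i$ lies on no edge of the cube. It is therefore satisfactory, and its value does not change.
- If $D_i=1$, then $x_i$ moves along the unique edge of the cube containing it. This edge is contained in $P_i$.
- If $D_i=0$, then $x_i$ does not move.

Thus $x\pm\tau h\in X$, contradicting extremality. This proves the claim.

*Rounding $x$.* Each non-trivial component of $\Gamma$ is a cycle $i_1,e_1,i_2,e_2,\dots,i_L,e_L$, with indices taken modulo $L$. We keep all integral entries and give each $e_s$ to either $i_s$ or $i_{s+1}$. This changes at most two coordinates for each agent, so (a) holds.

If $D_i=0$, then $x_i$ is a vertex of the cube that lies in $P_i$. By linearity, this vertex or one of its neighbors is satisfactory, so (b) holds. If $D_i=2$, then $x_i$ is satisfactory. It remains to let such an agent reach the value $v_i(x_i)$ by adding or removing one item.

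For a mixed-instance, give $e_s$ to $i_s$ if $v_{i_s}(e_s)\ge0$, and to $i_{s+1}$ otherwise. Agent $i_s$ then has her preferred outcome on $e_s$. After adding or removing $e_{s-1}$ if necessary, she has her preferred outcome on both fractional items. This is worth at least $v_{i_s}(x_{i_s})$.

For a goods- or chores-instance, we round randomly instead. Let $\theta_s=x_{i_se_s}$, and draw one uniform $U\in[0,1]$ for the cycle. Give $e_s$ to $i_s$ if $U\le\theta_s$, and to $i_{s+1}$ otherwise. The expected orientation is $x$. Agent $i_s$ held the fractions $\theta_s$ and $1-\theta_{s-1}$ of her two items, and (b) holds in every outcome:

- *Goods.* If she receives at least one of the two items, adding at most one item gives her both. If she receives neither, then $\theta_s<U\le\theta_{s-1}$. Her fractions then sum to less than one, and adding the more valuable item suffices.
- *Chores.* If she receives at most one of the two items, removing at most one item leaves her with neither. If she receives both, then $\theta_{s-1}<U\le\theta_s$. Her fractions then sum to more than one, and removing the more costly item suffices.

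Averaging over the extreme points gives a lottery with expectation $x^0$. ∎

### 4.2 From Discrepancy to Envy

**Lemma 4.4.** *For every mixed-instance of rank $r$ and every $\Delta>0$, there are $2r$-sparse matrices $A^i$ with the following property. If an orientation $\pi$ satisfies $\|A^i(\mathbf 1_{\pi_i}-x_i^*)\|_\infty\le\Delta$ for all $i$, then it is strongly EF$k$ with $k=\lfloor8\Delta+2\rfloor$.*

*Proof.* Fix an ordered pair $(i,j)$ of distinct agents. Let $w$ be the additive function with $w(e)=|v_i(e)|$. Let $W^+$ and $W^-$ be the items of $E_i\cap E_j$ that $i$ values positively and negatively, respectively.

For each non-empty $W\in\{W^+,W^-\}$, sort $W$ by non-increasing $w$. Let $T$ be the shortest prefix with $\sum_{e\in T}1/n_e\ge3\Delta$, or let $T=W$ if there is no such prefix. Let $\theta=\min_{e\in T}w(e)$. Add the following two rows to both $A^i$ and $A^j$:

- the row $\mathbf 1_T$;
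- the row with entry $w(e)/\theta$ for $e\in W\setminus T$, and zero elsewhere.

All entries lie in $[0,1]$. Column $e$ of $A^i$ gets non-zero entries only from the pairs $(i,j)$ and $(j,i)$ with $j\in N_e\setminus\{i\}$, and at most one from each pair. So the matrices are $2r$-sparse.

Now let $\pi$ satisfy the hypothesis, and let $\{a,b\}=\{i,j\}$ in either order. The first row gives $|\pi_b\cap T|\le(3\Delta+1)+\Delta$. We also have
$$w(\pi_a\cap W)\ge w\big(\pi_b\cap(W\setminus T)\big).\tag{3}$$
This is trivial if $T=W$. Otherwise, the first row gives $w(\pi_a\cap T)\ge2\Delta\theta$. Since $x_a^*$ and $x_b^*$ agree on $W$, the second row shows that $w(\pi_a\cap(W\setminus T))$ and $w(\pi_b\cap(W\setminus T))$ differ by at most $2\Delta\theta$. This proves (3).

Let $T^\pm$ be the prefix chosen for $W^\pm$, taken to be empty if $W^\pm$ is empty. Put $R=(\pi_j\cap T^+)\cup(\pi_i\cap T^-)$, so that $|R|\le8\Delta+2$. Applying (3) to $W^+$ with $a=i$, and to $W^-$ with $a=j$, gives
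$$
\begin{aligned}
v_i\big((\pi_i\cap E_j)\setminus R\big)&=w(\pi_i\cap W^+)-w\big(\pi_i\cap(W^-\setminus T^-)\big)\\
&\ge w\big(\pi_j\cap(W^+\setminus T^+)\big)-w(\pi_j\cap W^-)=v_i\big((\pi_j\cap E_i)\setminus R\big).\qquad∎
\end{aligned}
$$

*Proof of Theorem 4.1.* Take the matrices of Lemma 4.4 for $\Delta=(C_0+2)\sqrt{2r}$. Apply Theorem 4.3 with $x^0=x^*$ and $t=2r$. Property (a) gives strong EF$k$ with $k=O(\sqrt r)$, and property (b) is PROP1. The last statement of Theorem 4.3 gives the lottery. ∎

The proof above uses compactness and does not give an efficient algorithm. Replacing Lemma 4.2 by the classical rule of Beck and Fiala gives one, with a weaker bound.

**Proposition 4.5.** *For a mixed-instance of rank $r$ with rational values, a PROP1 and strongly EF$(80r+2)$ orientation can be computed in polynomial time.*

*Proof.* Construct the matrices of Lemma 4.4 for $\Delta=10r$, and start from $x=x^*$. Call a row of $A^i$ *active* if its absolute entries on $F(x_i)$ sum to more than $10r$. Agent $i$ has at most $\lfloor D_i/5\rfloor$ active rows, where $D_i=|F(x_i)|$.

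Consider the polytope of fractional orientations $z$ such that:

- $z$ agrees with all integral entries of $x$;
- $a\cdot z_i=a\cdot x_i^*$ for each active row $a$ of each $A^i$;
- $v_i(z_i)=\mathsf{PROP}_i$ whenever $D_i\ge2$.

By induction, this polytope contains $x$. Suppose that some vertex of the graph $\Gamma$ of $x$ has degree other than 0 or 2. By the count in Theorem 4.3, there are fewer equations than fractional variables. So every vertex of the polytope has an additional integral entry, and we replace $x$ by such a vertex.

After at most $nm$ rounds, $\Gamma$ consists of cycles and isolated vertices. We round the cycles by the rule for mixed-instances in Theorem 4.3.

A row has zero error when it first becomes inactive, and it changes by at most $10r$ afterwards. So Lemma 4.4 applies. An agent's value stays equal to her share until she has at most one fractional item or the cycles are rounded. In both cases she ends up PROP1. ∎

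## 5 Pareto Optimality

For goods, PO is compatible with PROP1 [20]. It is also compatible with EF1, by maximizing Nash welfare [7]. In contrast with the unconstrained setting, it is incompatible with every additive relaxation of the two together.

**Theorem 5.1.** *For all integers $k,\ell\ge1$, there is a goods-instance with three agents in which no orientation is PO, EF$k$, and PROP$\ell$.*

*Proof.* Fix an integer $M>9k+36\ell$ and create the following items:

- $M$ *common* items, relevant to all three agents. They are worth 1 to agents 1 and 3, and 2 to agent 2.
- $M$ *restricted* items, relevant only to agents 1 and 2. They are worth 1 to agent 1, and 3 to agent 2.

Then $\mathsf{PROP}_1=5M/6$ and $\mathsf{PROP}_2=13M/6$. Suppose that an orientation has all three properties.

Since agent 3 is EF$k$ towards agent 1, agent 1 holds at most $(M+k)/2$ common items. By PROP$\ell$, she holds at least $M/3-k/2-\ell>0$ restricted items.

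Agent 2 therefore holds no common item. Otherwise, exchanging it for a restricted item of agent 1 would be a Pareto improvement. Hence
$$v_2(\pi_2)+3\ell\le3\Big(\frac{2M}3+\frac k2+\ell\Big)+3\ell=2M+\frac{3k}2+6\ell<\frac{13M}6 .$$
So agent 2 violates PROP$\ell$, a contradiction. ∎

## 6 Conclusion

Relevance constraints separate two fairness notions that coexist in the classical setting. For additive goods, keeping PROP1 forces envy of $\Theta(\sqrt r)$ items in the worst case. Requiring Pareto optimality as well makes the envy unbounded.

Several questions remain open. EF1 and PROP1 are compatible for goods at rank two and incompatible at rank ten, and we do not know the answer for ranks three to nine. We have not optimized the constants in the asymptotic bounds, and they are far apart. Finally, the method of [12] is algorithmic, so it is natural to ask whether Theorem 4.1 can be achieved in polynomial time.

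## Appendix A: Proof of Lemma 4.2

The weighted Gram matrix below, its two correction terms, and the trace estimates follow Guo, Fang, and Lu [12]. They find one descent direction at each state of an algorithm. We need a fixed compact set with a large subspace of two-sided directions at every point. We therefore use different barriers and weights, and give the full argument.

Appending the negation of each row only doubles $t$. So it suffices to bound each coordinate of $A(y-y^0)$ from above by $O(\sqrt t)$.

**Definition of $\Omega$.** Let $B=3000$ and $b=3B^2\sqrt t$. Denote the rows of $A$ by $a_\rho$, and put $p_{\rho e}=|a_{\rho e}|$. Define
$$
d_\rho(y)=a_\rho\cdot(y-y^0),\qquad q_\rho(y)=B^2+\sum_{e\in J}p_{\rho e}y_e(1-y_e),\qquad s_\rho(y)=b-d_\rho(y)-B\sqrt{q_\rho(y)}.
$$
Given $F\subseteq J$, let $\mu_\rho=\sum_{e\in F}p_{\rho e}$. With respect to $F$, call row $\rho$

- *small* if $\mu_\rho\le B^2$,
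- *medium* if $B^2<\mu_\rho\le B^2t$,
- *large* if $\mu_\rho>B^2t$.

With all vectors restricted to $F$, set
$$
M_F(y)=\sum_{\rho\text{ medium}}s_\rho(y)^{-4}p_\rho p_\rho^{\top},\qquad
G_F(y)=M_F(y)+\frac1{8t}\sum_{\rho\text{ large}}\operatorname{diag}(p_\rho)+\frac{\mathbf 1\mathbf 1^{\top}}{8|J|}.
$$
Each of the last two terms is positive semidefinite and has norm at most $1/8$.

Let $\Omega_F$ consist of the points $y\in[0,1]^J$ with $F(y)\subseteq F$ that satisfy the following conditions:

- **(L)** $d_\rho(y)=0$ for every large row.
- **(M)** $s_\rho(y)>0$ for every medium row, and $G_F(y)\preceq I$.
- **(S)** $d_\rho(y')\le b+B^2$ for every small row and every $y'\in[0,1]^J$ that agrees with $y$ outside $F$.

Let $\Omega=\bigcup_{F\subseteq J}\Omega_F$.

Condition (M) implies $s_\rho(y)^4\ge\sum_{e\in F}p_{\rho e}^2>0$ for medium rows, so these $s_\rho$ are bounded away from zero on $\Omega_F$. Hence each $\Omega_F$ is closed, and $\Omega$ is compact. On $\Omega$, every row satisfies $d_\rho\le b+B^2\le4B^2\sqrt t$. This proves part 1.

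**Initialization and shrinking $F$.** Suppose that $F(y)\subseteq F$ and that $\rho$ is medium for $F$. Then
$$q_\rho(y)\le B^2+\mu_\rho/4\le4\mu_\rho\le4B^2t.\tag{4}$$
If moreover $d_\rho(y)=0$, then $s_\rho(y)\ge B^2\sqrt t$. By Cauchy–Schwarz, $p_\rho p_\rho^\top\preceq\mu_\rho\operatorname{diag}(p_\rho)$ on $F$. So in this case
$$s_\rho(y)>0\qquad\text{and}\qquad s_\rho(y)^{-4}p_\rho p_\rho^\top\preceq\frac1{8t}\operatorname{diag}(p_\rho).\tag{5}$$
In particular, $G_J(y^0)\preceq I/4$. Conditions (L) and (S) are immediate at $y^0$, so $y^0\in\Omega_J$.

We next show that $y\in\Omega_F$ implies $y\in\Omega_{F'}$ for $F'=F(y)$. Passing from $F$ to $F'$ can only decrease each $\mu_\rho$, so (L) is preserved. A row that was already small keeps (S). A row that becomes small has $d_\rho(y)\le b$, and changing the coordinates in $F'$ changes $d_\rho$ by at most $B^2$. So it satisfies (S) as well.

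For (M), compare $G_{F'}(y)$ with the principal submatrix of $G_F(y)$ on $F'$:

- A row that keeps its class contributes the same term.
- A row that becomes small loses a positive semidefinite term.
- A row that passes from large to medium has $d_\rho(y)=0$, so (5) applies to it.

Thus $G_{F'}(y)\preceq I$, and all medium rows have $s_\rho(y)>0$.

**The subspace $H$.** Fix $y\in\Omega$, and let $F=F(y)$ and $D=|F|$. By the previous step, $y\in\Omega_F$. We may assume $D\ge1$. Write $M=M_F(y)$ and $G=G_F(y)$. We impose four groups of linear equations on $h\in\mathbb R^F$.

*Group 1.* Require $a_\rho\cdot h=0$ for every large row. Since $\sum_\rho\mu_\rho\le tD$, there are at most $D/B^2$ such equations.

For small $|\tau|$, the point $y+\tau h$ now satisfies every condition defining $\Omega_F$, except possibly $G_F(y+\tau h)\preceq I$. If $\lambda_{\max}(G)<1$, this condition holds by continuity, and we are done.

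Assume therefore that $\lambda_{\max}(G)=1$. All entries of $G$ are positive. By the Perron–Frobenius theorem, this eigenvalue is simple and has a unit eigenvector $u$ with positive entries. The function $\lambda(\tau)=\lambda_{\max}(G_F(y+\tau h))$ is therefore smooth near zero.

From now on, dots denote derivatives at $\tau=0$, and sums over $\rho$ range over medium rows. Since $M\preceq I$,
$$\sum_\rho s_\rho^{-4}\mu_\rho^2=\mathbf 1^\top M\mathbf 1\le D.\tag{6}$$

*Group 2.* Require $\dot s_\rho=0$ for every medium row with $s_\rho\le\sqrt{\mu_\rho}/2$. By (6), there are at most $D/16$ such equations.

*Group 3.* Require $\dot Gu$ to be orthogonal to all eigenvectors of $G$ with eigenvalue greater than $1/2$. These conditions are linear in $h$. Since $G\preceq M+I/4$, the number of such eigenvalues is at most the number of eigenvalues of $M$ above $1/4$. Using $p_{\rho e}\le1$, $\mu_\rho>B^2$, and (6), this number is at most
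$$4\operatorname{tr}M\le4\sum_\rho s_\rho^{-4}\mu_\rho\le\frac{4D}{B^2}.$$

Before imposing the last group, we estimate $\ddot\lambda$. Group 3 gives $\dot\lambda=u^\top\dot Gu=0$. Extend $u$ to an orthonormal eigenbasis $u,u_2,\dots,u_D$ of $G$, with eigenvalues $1,\lambda_2,\dots,\lambda_D$. The second-order perturbation formula for a simple eigenvalue [18, Section XII.1] and Group 3 give
$$\ddot\lambda=u^\top\ddot Gu+2\sum_{j\ge2}\frac{(u_j^\top\dot Gu)^2}{1-\lambda_j}\le u^\top\ddot Gu+4\|\dot Gu\|_2^2.$$

Put $c_\rho=p_\rho\cdot u>0$. Let $P$ be the matrix with columns $s_\rho^{-2}p_\rho$, so that $PP^\top=M\preceq I$. Then $\dot Gu=P\zeta$, where $\zeta_\rho=-4s_\rho^{-3}\dot s_\rho c_\rho$. Hence
$$\|\dot Gu\|_2^2\le16\sum_\rho c_\rho^2s_\rho^{-6}\dot s_\rho^2.$$
Differentiating $s_\rho^{-4}$ twice gives
$$u^\top\ddot Gu=\sum_\rho c_\rho^2\big(20s_\rho^{-6}\dot s_\rho^2-4s_\rho^{-5}\ddot s_\rho\big).$$
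Together, these yield
$$\ddot\lambda\le\sum_\rho c_\rho^2\big(84s_\rho^{-6}\dot s_\rho^2-4s_\rho^{-5}\ddot s_\rho\big).\tag{7}$$

Write $\dot s_\rho=g_\rho\cdot h$, where
$$g_{\rho e}=-a_{\rho e}-\frac{Bp_{\rho e}(1-2y_e)}{2\sqrt{q_\rho}}.$$
Since $\sqrt{q_\rho}\ge B$, we have $g_{\rho e}^2\le\frac94p_{\rho e}^2\le\frac94p_{\rho e}$. Also $\ddot q_\rho=-2\sum_ep_{\rho e}h_e^2$, so concavity of the square root and (4) give
$$\ddot s_\rho\ge-\frac{B\ddot q_\rho}{2\sqrt{q_\rho}}\ge\frac B{2\sqrt{\mu_\rho}}\sum_ep_{\rho e}h_e^2.$$

Let $\gamma_\rho=c_\rho^2s_\rho^{-5}\mu_\rho^{-1/2}>0$ and $\delta_e=\sum_\rho\gamma_\rho p_{\rho e}$. By Group 2, every medium row has $\dot s_\rho=0$ or $1/s_\rho<2/\sqrt{\mu_\rho}$. Thus (7) implies
$$\ddot\lambda\le Q(h)-2B\sum_e\delta_eh_e^2,\qquad\text{where }Q(h)=168\sum_\rho\gamma_\rho(g_\rho\cdot h)^2.$$
The form $Q$ is positive semidefinite, and its diagonal entry at $e$ is at most $168\cdot\frac94\,\delta_e=378\,\delta_e$. In particular, $Q$ depends only on the coordinates with $\delta_e>0$.

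*Group 4.* In the variables $\sqrt{\delta_e}\,h_e$ with $\delta_e>0$, the form $Q$ has trace at most $378D$. So it has at most $378D/B$ eigenvalues greater than $B$. Require orthogonality to their eigenvectors. Then $Q(h)\le B\sum_e\delta_eh_e^2$.

Let $H$ be the subspace defined by the four groups. Its codimension is at most
$$\Big(\frac1{B^2}+\frac1{16}+\frac4{B^2}+\frac{378}B\Big)D<\frac D5.$$
For every $h\in H$, we have $\dot\lambda=0$ and $\ddot\lambda\le-B\sum_e\delta_eh_e^2$.

If $\sum_e\delta_eh_e^2>0$, then $\lambda(\tau)\le1$ for all small $|\tau|$. Otherwise, $h$ vanishes on the support of every medium row, and $G_F(y+\tau h)=G$. In both cases, $y+\tau h\in\Omega_F\subseteq\Omega$ for all small $|\tau|$. This proves part 2. ∎
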